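# Universality and Undecidability for Mixed Integer Knapsack Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A knapsack cut is an inequality that follows from integrality, the given variable bounds and one nonnegative combination of the constraints, with slack variables discarded. We show that every nonempty compact convex semialgebraic set defined over $\mathbb Q$ is affinely isomorphic to a face of the knapsack closure of a mixed 0/1 packing program. Separation of knapsack cuts is hard for the existential theory of the reals and may require multipliers with exponentially many digits. Whether an inequality has a finite proof by knapsack cuts is undecidable, already for mixed 0/1 packing programs with four continuous variables.

**Keywords:** knapsack problem, mixed integer programming, cutting plane closures, undecidability.

## 1 Introduction

Many cutting planes for mixed integer programs are found by looking at one inequality at a time. Martin and Weismantel [MW97] read such an inequality, together with finite bounds on all integer and continuous variables, as a mixed integer knapsack set, and they introduced weight inequalities for it. The most that this approach can deliver is obtained by admitting every nonnegative combination of the constraints and every inequality valid for the resulting knapsack set. These are the *knapsack cuts*, also called aggregation cuts (see [FL10], [FG11], [BDDMP18]). Their intersection is the *knapsack closure*. As for any family of cuts, one wants to know whether the closure is a polyhedron, how hard separation is, and what repeated cutting can prove.

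For the classical families the answers are known. The Chvátal closure and the split closure of a rational polyhedron are polyhedra [S80], [CKS90]. Separation of split cuts is $\mathcal{NP}$-complete [CL03]. Lift-and-project cuts prove every valid inequality of a mixed 0/1 program [BCC93]. For pure integer packing and covering programs the knapsack closure is a polyhedron as well [PPP19], which answered a question of [BDDMP18].

We know of no earlier answer in the presence of bounded continuous variables. The closest structural result is due to Dash, Günlük and Wolsey [DGW16]. They found facets of a single knapsack set whose nonzero continuous coefficients are not proportional to the weights.

This paper shows that inequalities of this kind change all three answers. Section 2 gives the model. There we also show that cuts which treat the continuous variables as weight inequalities do have a polyhedral closure. Section 3 contains the basic construction, and a program with two constraints and two continuous variables whose knapsack closure is not a polyhedron. In Section 4 we prove that the rationally exposed faces of knapsack closures are, up to rational affine isomorphism, exactly the nonempty compact convex semialgebraic sets over $\mathbb Q$. Separation turns out to be hard for the existential theory of the reals. In Section 5 we prove that no algorithm decides whether an inequality has a finite proof by knapsack cuts.

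One convention matters throughout. As in [MW97] and [BDDMP18], a knapsack set lives in the space of the original variables and uses the given bounds. If the slack variables of all constraints and cuts were kept as further continuous variables, lift-and-project cuts would become available, and the result of Section 5 would not hold.

## 2 The Family of Knapsack Cuts

Let $\mathbb N=\{0,1,2,\dots\}$. For $A\in\mathbb N^{m\times n}$, $B\in\mathbb N^{m\times q}$, $\alpha\in\mathbb N^m$ and $u\in\mathbb N^{n+q}$ we consider the *packing program*

$$P:=\{(x,y)\in\mathbb R^n\times\mathbb R^q:\ Ax+By\le\alpha,\ 0\le (x,y)\le u\}.$$

Its *feasible points* are those with $x\in\mathbb Z^n$. It is a *mixed 0/1* packing program if all entries of $u$ equal 1. An affine function $\ell$ defines the mixed integer knapsack set

$$X(\ell):=\{(x,y)\in\mathbb Z^n\times\mathbb R^q:\ \ell(x,y)\ge0,\ 0\le(x,y)\le u\}.$$

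For $\lambda\in\mathbb R^m_+$ we write $X_\lambda$ for the set defined by $\ell=\lambda^T(\alpha-Ax-By)$.

**Definition 2.1.** *A* knapsack cut *for a polytope $Q\subseteq P$ is an inequality valid for $X(\ell)$, where $\ell\ge0$ is any inequality valid for $Q$. The* knapsack closure *$\operatorname{KC}(P)$ is the set of points that satisfy all knapsack cuts for $P$. A* knapsack proof *of an inequality is a finite sequence $P=Q_0,Q_1,\dots,Q_L$ such that each $Q_j$ arises by adding one knapsack cut for $Q_{j-1}$, and the inequality is valid for $Q_L$.*

By Farkas' lemma, if $\ell\ge 0$ is valid for $P$, then $X(\ell)$ contains some $X_\lambda$. With $\Delta_m:=\{\lambda\in\mathbb R^m_+:\sum_i\lambda_i=1\}$ we therefore have

$$\operatorname{KC}(P)=\bigcap_{\lambda\in\Delta_m}\operatorname{conv}(X_\lambda).\tag{2.1}$$

A set is *semialgebraic over $\mathbb Q$* if it is a finite union of sets defined by finitely many sign conditions on rational polynomials. We use Tarski's theorem [T51]: every first-order formula over the reals with rational coefficients defines such a set, and the truth of such sentences is decidable.

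**Proposition 2.1.** *$\operatorname{KC}(P)$ is compact, convex and semialgebraic over $\mathbb Q$.*

*Proof.* The integer vector $x$ takes finitely many values. By Carathéodory's theorem, membership in the right-hand side of (2.1) is thus a first-order statement. Compactness and convexity are clear. □

In a weight inequality, every continuous variable has either its weight or zero as its coefficient. The same is true of cuts obtained by merging continuous variables into one, as in [MaW99]. We call an inequality valid for $X_\lambda$ a *proportional cut* if it has the form

$$\sum_{j\in S}b_jy_j\le g(x),\qquad b=B^T\lambda,\quad S\subseteq\{1,\dots,q\},\quad g\text{ affine}.$$

**Proposition 2.2.** *The points of $P$ that satisfy all proportional cuts form a rational polytope. If $q\le1$, this polytope is $\operatorname{KC}(P)$.*

*Proof.* Put $f(x)=\lambda^T(\alpha-Ax)$. The above inequality is valid for $X_\lambda$ if and only if every integer $x$ within the bounds satisfies one of

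$$f(x)<0,\qquad g(x)\ge f(x),\qquad g(x)\ge\sum_{j\in S}b_ju_{n+j}.$$

Fix $S$ and one alternative for each $x$. There are finitely many such choices. The corresponding set of pairs $(\lambda,g)$ is empty, or its topological closure is a rational polyhedral cone. The cut depends linearly on $(\lambda,g)$. Hence a point satisfies all these cuts if and only if it satisfies those given by the finitely many generators of the cone.

For $q=0$ every cut is proportional. Let $q=1$, and let $c^Tx+dy\le\gamma$ be valid for $X_\lambda$. If $d>0$ and $b>0$, it is a multiple of a proportional cut. Otherwise it follows from a bound on $y$ and a valid inequality in $x$ alone. □

## 3 A Family of Mixed 0/1 Programs

Fix $r\ge1$ and $q\ge2$. We use 0/1 variables $x^t_{ij}$ with $t=1,\dots,r$ and $i,j=1,\dots,q+1$, arranged in $r$ square arrays. Let $Z$ be the set of incidence vectors of the horizontal and vertical lines of these arrays. A 0/1 vector belongs to $Z$ if and only if

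$$x^t_{ij}-x^t_{i1}-x^t_{1j}+x^t_{11}=0\quad(i,j\ge2,\ \text{all }t),\qquad \sum_{t,i,j}x^t_{ij}-(q+1)=0.$$

Indeed, the first equations make each array a union of horizontal lines or a union of vertical lines, and the last one leaves a single line.

We combine these equations in the classical way, see [B71]. Multiply the first $rq^2$ left-hand sides by $1,3,\dots,3^{rq^2-1}$ and the last one by $3^{rq^2}$, and call the sum $E(x)$. The first $rq^2$ expressions take values in $\{-2,\dots,2\}$. Hence a 0/1 vector satisfies $E(x)=0$ exactly if it lies in $Z$. Every variable has a positive integer coefficient in $E$, and $E(0)<0$.

For $0\le s\le q$ let $y(s)=(1,\dots,1,s-\lfloor s\rf,0,\dots,0)\in[0,1]^q$ be the vector with coordinate sum $s$ that is filled from the left. We define points $R_{tk}$ and $C_{tk}$ whose $x$-parts are the $k$-th horizontal and the $k$-th vertical line of array $t$. Their $y$-parts are as follows.

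| | $k<q$ | $k=q$ | $k=q+1$ |
|---|---|---|---|
| $R_{tk}$ | $y(k-\frac12)$ | $y(q-\frac14)$ | $y(q-\frac14)$ |
| $C_{tk}$ | $y(k-\frac12)$ | $y(q-\frac12)$ | $y(q)$ |

These choices give

$$\sum_{k=1}^{q+1}R_{tk}=\sum_{k=1}^{q+1}C_{tk}\qquad\text{for every }t.\tag{3.1}$$

We denote by $e^k$ the unit vector of the variable $y_k$.

**Definition 3.1.** *A* table *is a pair $(d,\sigma)$ with $d\in\mathbb R^q$ and $\sigma\in\mathbb R^{r\times q}$ such that $d_k>0$, $|\sigma_{tk}|\le d_k/8$ and $\sum_k\sigma_{tk}\ge0$ for all $t,k$. An affine function $\ell=g(x)-d^Ty$* realizes *the table if*

1. *$\ell(R_{tk})=\sigma_{tk}=-\ell(C_{tk})$ for all $t$ and $k\le q$;*
2. *$\ell(R_{t,q+1})=0$ and $\ell(C_{t,q+1})=2\sum_k\sigma_{tk}$ for all $t$;*
3. *for all 0/1 vectors $x$ and all $y\in[0,1]^q$, we have $\ell(x,y)<0$ if $E(x)>0$, and $\ell(x,y)>0$ if $E(x)<0$.*

A positive combination of realizing functions realizes the same combination of the tables.

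**Proposition 3.1.**

*(i) Every table is realized by some $\ell$. For a rational table, one can compute in polynomial time a realizing $\ell$ for which $\ell\ge0$ is a knapsack constraint with positive rational data.*

*(ii) Let $\ell$ realize $(d,\sigma)$, and let $c_1\ge\dots\ge c_q\ge0$. Each of the points*

$$R_{tk}+\frac{\sigma_{tk}}{d_k}e^k,\quad C_{tk}-\frac{\sigma_{tk}}{d_k}e^k\quad(k\le q),\qquad R_{t,q+1},\quad C_{t,q+1}$$

*maximizes $\sum_jc_jd_jy_j$ among the points of $X(\ell)$ with the same $x$-part.*

*(iii) If, in addition, $(c_kd_k,\,c_k\sigma_{tk})_{t,k}$ is a table and $\ell'$ realizes it, then $\ell'\ge0$ is valid for $X(\ell)$.*

*Proof.* (i) Conditions 1 and 2 prescribe $g$ on $Z$. Consider one array, and let $g_i$ and $g'_j$ be the values on its horizontal and vertical lines. By (3.1), both families have the same sum $s$. Give $x^t_{ij}$ the coefficient

$$\frac{g_i+g'_j}{q+1}-\frac{s}{(q+1)^2}.$$

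The resulting linear function has the prescribed values. Subtracting a sufficiently large multiple of $E$ yields Condition 3 and positive data. A multiplier of polynomial encoding length suffices.

(ii) The $y$-part of each listed point is filled from the left. It either exhausts the capacity or is the all-ones vector and fits. It is therefore the greedy solution of the continuous knapsack problem, whose profit-to-weight ratios $c_j$ do not increase.

(iii) The function $\ell'$ is nonnegative at the points listed in (ii). This settles all $x\in Z$, and Condition 3 settles all $x\notin Z$. □

The multipliers $\lambda$ and the ratios $c_j$ enter a cut bilinearly. The next proposition shows that the bilinear forms can be prescribed almost at will.

**Proposition 3.2.** *Let $H_1,\dots,H_r\in\mathbb Q^{q\times m}$ have nonnegative last rows, and let the positive integer $\Gamma$ bound the absolute values of their entries. One can compute in polynomial time a mixed 0/1 packing program with $m$ constraints, $r(q+1)^2$ integer and $q$ continuous variables, and an injective rational affine map $\iota$ on $\mathbb R^q$, with the following property. For all $\|\eta\|_\infty\le\Gamma$ and $\lambda\in\Delta_m$,*

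$$\iota(\eta)\in\operatorname{conv}(X_\lambda)\iff w^T\eta\le\sum_{t=1}^r|w^TH_t\lambda|\ \text{ for all }w\in\mathbb R^q_+.\tag{3.2}$$

*The coordinate sum of $\iota(\eta)$ depends only on $\eta_q$.*

*Proof.* Put $\varepsilon=1/(16\Gamma)$ and $N=r(q+1)$, and read entries with index 0 as zero. Constraint $i$ realizes the table

$$d=(1,\dots,1),\qquad\sigma^i_{tk}=\varepsilon\big((H_t)_{ki}-(H_t)_{k-1,i}\big).$$

We clear denominators with one common factor. For $\lambda\in\Delta_m$, the set $X_\lambda$ is then defined by a function realizing $(d,\sigma)$, where $\sigma=\sum_i\lambda_i\sigma^i$.

Let $(\bar x,\bar y)$ be the average of the $N$ points $R_{tk}$. Every coordinate of $\bar x$ is $1/N$, and $\bar y_k=(q-k+\frac32)/(q+1)$. Define

$$\iota(\eta)=(\bar x,y),\qquad y_k=\bar y_k+\varepsilon(\eta_k-\eta_{k-1})/N.$$

For $\|\eta\|_\infty\le\Gamma$ we have $1>y_1>\dots>y_q>0$.

The polytope $F=\{y':(\bar x,y')\in\operatorname{conv}(X_\lambda)\}$ is down-monotone in $\mathbb R_+^q$ and invariant under permutations of the coordinates. Hence $y\in F$ if and only if $c^Ty\le\max_{y'\in F}c^Ty'$ for all $c_1\ge\dots\ge c_q\ge0$.

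We compute this maximum. Since $E\le0$ on $X_\lambda$ and $E(\bar x)=0$, a convex combination with $x$-part $\bar x$ uses only points with $x\in Z$. The weights of any horizontal and any vertical line of the same array add up to $1/N$. So the possible weights are exactly these: for some $\pi_t\in[0,1]$, all horizontal lines of array $t$ have weight $\pi_t/N$ and all vertical lines have weight $(1-\pi_t)/N$. Proposition 3.1(ii) and (3.1) give

$$\max_{y'\in F}c^Ty'=c^T\bar y+\frac1N\sum_t\max_{0\le\pi_t\le1}(2\pi_t-1)\sum_kc_k\sigma_{tk}=c^T\bar y+\frac1N\sum_t\Big|\sum_kc_k\sigma_{tk}\Big|.$$

Substitute $w_k=c_k-c_{k+1}$, where $c_{q+1}=0$. Then $c^T(y-\bar y)=\varepsilon w^T\eta/N$ and $\sum_kc_k\sigma_{tk}=\varepsilon w^TH_t\lambda$, which gives (3.2). □

**Example 3.1.** *Take $q=m=r=2$, $\Gamma=1$ and*

$$w^TH_1\lambda=w_1\lambda_2,\qquad w^TH_2\lambda=w_2\lambda_2-w_1\lambda_1.$$

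*For $w=(\theta,1-\theta)$ and $\lambda=(1-s,s)$, the sum in (3.2) is $\theta s+|s-\theta|$. Its minimum over $s\in[0,1]$ is $\theta^2$. For $\|\eta\|_\infty\le1$ it follows that $\iota(\eta)\in\operatorname{KC}(P)$ if and only if*

$$\theta\eta_1+(1-\theta)\eta_2\le\theta^2\qquad\text{for all }\theta\in[0,1].$$

*The boundary of this region contains the parabolic arc $(2\theta-\theta^2,-\theta^2)$, $0\le\theta\le1$. Thus a program with two constraints, two continuous variables and 18 binary variables has a knapsack closure that is not a polyhedron.*

By Proposition 2.2, one continuous variable does not suffice for this. Neither does one constraint.

## 4 The Faces of the Knapsack Closure

We pass from bilinear forms to polynomials by giving each monomial a variable of its own. This device is familiar from the universality theorems for point configurations [M88] and Nash equilibria [D03]. Here the relations between the monomials cannot be imposed as equations, so we enforce them by an exact penalty.

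**Proposition 4.1.** *Let $p(\theta,\omega)$ be a rational polynomial in $\theta\in\mathbb R^k$ and $\omega\in\mathbb R^h$ that is affine in $\omega$, and let $W\subset\mathbb R^h$ be a bounded box. There are a mixed 0/1 packing program with $m>k$ constraints and a rational affine map $\varphi$ on $\mathbb R^h$ such that the following holds for all $\omega\in W$.*

*(i) If $p(\theta,\omega)>0$ for some $\theta\in[0,1]^k$, then $\varphi(\omega)\notin\operatorname{conv}(X_\lambda)$ for some rational $\lambda\in\Delta_m$.*

*(ii) If $\lambda\in\Delta_m$ and $\varphi(\omega)\notin\operatorname{conv}(X_\lambda)$, then some $\theta\in\mathbb R^k_+$ satisfies*

$$p(\theta,\omega)>\sum_{j=1}^k|\theta_j-(m-1)\lambda_j|.$$

*The coordinate sum of $\varphi(\omega)$ is constant, and $\varphi(\omega)$ determines the polynomial $p(\cdot,\omega)$. For $h=0$ and fixed degree, the construction takes polynomial time.*

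*Proof.* Let $\delta\ge1$ bound the degree of $p$. Let $\mu_1,\dots,\mu_M$ be the nonconstant monomials in $\theta$ of degree at most $\delta$, with $\mu_j=\theta_j$ for $j\le k$. For $j>k$ write $\mu_j=\mu_{a(j)}\mu_{b(j)}$ with $b(j)\le k$.

Put $m=M+1$. To $w,\lambda\in\Delta_m$ we associate

$$v=M(w_1,\dots,w_M),\qquad v'=M(\lambda_1,\dots,\lambda_M).$$

Each of these vectors ranges over a simplex that contains $[0,1]^M$ and lies in $[0,M]^M$. Define

$$\Pi=\sum_{j=1}^M|v_j-v'_j|+\sum_{j>k}|v_j-v_{a(j)}v'_{b(j)}|.$$

Set $\theta=(v_1,\dots,v_k)$. For $j>k$ we have

$$|v_j-\mu_j(\theta)|\le\Pi+M\Pi+M|v_{a(j)}-\mu_{a(j)}(\theta)|.$$

Induction on the degree gives $|v_j-\mu_j(\theta)|\le(3M)^\delta\,\Pi$ for all $j$.

Let $L(v,\omega)$ arise from $p$ by replacing each $\mu_j$ by $v_j$. The last estimate provides an integer $K\ge0$ with

$$L(v,\omega)\le p(\theta,\omega)+K\Pi\qquad\text{for all }w,\lambda\in\Delta_m,\ \omega\in W.\tag{4.1}$$

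Since $\sum_iw_i=\sum_i\lambda_i=1$, we can write $(K+1)\Pi=\sum_t|w^TH_t\lambda|$ with rational $m\times m$ matrices $H_t$. Likewise $L(v,\omega)=w^T\eta(\omega)$ with a rational affine map $\eta$.

Append a zero row to every $H_t$ and a zero entry to $\eta(\omega)$. Apply Proposition 3.2 with $q=m+1$ and with $\Gamma$ large enough to bound $\eta(W)$ as well, and put $\varphi=\iota\circ\eta$. The inequality in (3.2) is homogeneous in $w$ and does not involve $w_q$. Thus $\varphi(\omega)\notin\operatorname{conv}(X_\lambda)$ if and only if

$$L(v,\omega)>(K+1)\Pi\qquad\text{for some }w\in\Delta_m.$$

By (4.1), this inequality implies $p(\theta,\omega)>\Pi$, which proves (ii). For (i) we may assume by continuity that $\theta$ is rational. The choice $v_j=v'_j=\mu_j(\theta)$ then gives $\Pi=0$ and $L>0$. The remaining assertions follow directly from the construction. □

**Proposition 4.2.** *Let $D\subset\mathbb R^h$ be nonempty, compact, convex and semialgebraic over $\mathbb Q$. There is a rational polynomial $p(\theta,\omega)$, affine in $\omega$, such that $p\le0$ on $\mathbb R^k\times D$, and for each $\omega\notin D$ there is a $\theta\in[0,1]^k$ with $p(\theta,\omega)>0$.*

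*Proof.* The set $U=\{(a,\gamma):a^T\omega<\gamma\text{ for all }\omega\in D\}$ is open. By Tarski's theorem it is a union of sign classes of finitely many nonzero rational polynomials. Deleting the classes on which some polynomial vanishes removes a nowhere dense set. We obtain rational polynomials $f_{ij}$ such that the sets

$$U_i=\{(a,\gamma):f_{ij}(a,\gamma)>0\text{ for all }j\},\qquad i=1,\dots,s,$$

lie in $U$ and have a union that is dense in $U$.

Choose a positive integer $K$ with $a^T\omega-\gamma\le K(1+\|a\|_2^2+\gamma^2)$ for all $a,\gamma$ and all $\omega\in D$. With parameters $\theta=(a,\gamma,\varepsilon,(t_{ij}))$, put

$$p=\varepsilon^{4s}(a^T\omega-\gamma)-K(1+\|a\|_2^2+\gamma^2)\prod_{i=1}^s\sum_j\big(f_{ij}(a,\gamma)-\varepsilon^2-t_{ij}^2\big)^2 .$$

Let $\omega\in D$. If $(a,\gamma)\in U$, then clearly $p\le0$. Otherwise, for each $i$ some $f_{ij}$ is nonpositive. Every factor of the product is then at least $\varepsilon^4$, and again $p\le0$.

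Let $\omega\notin D$. The pairs $(a,\gamma)\in U$ of norm less than 1 with $a^T\omega>\gamma$ form a nonempty open set, so one of them lies in some $U_i$. Choose $0<\varepsilon\le1$ with $\varepsilon^2\le\min_jf_{ij}(a,\gamma)$. Choose the $t_{ij}$ so that factor $i$ vanishes, and set the remaining $t$-parameters to zero. Then $p>0$.

These parameters are bounded independently of $\omega$. A rational affine substitution for $\theta$ moves them into $[0,1]^k$. □

**Theorem 1.** *For a nonempty set $D\subset\mathbb R^h$ the following are equivalent.*

*(i) $D$ is compact, convex and semialgebraic over $\mathbb Q$.*

*(ii) There are a mixed 0/1 packing program $P$ and an injective rational affine map that carries $D$ onto a face of $\operatorname{KC}(P)$ defined by a valid rational inequality.*

*Proof.* Proposition 2.1 shows that (ii) implies (i). For the converse, take $p$ from Proposition 4.2. Apply Proposition 4.1 with a box $W$ that contains $D$ in its interior, and call the resulting program $P_0$. We prove two claims.

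1. The map $\varphi$ is injective, and $\operatorname{KC}(P_0)\cap\varphi(\mathbb R^h)=\varphi(D)$.
2. The set $\varphi(D)\times\{\frac12\}$ is a face, of the required kind, of the knapsack closure of a program with one more continuous variable.

If $\varphi$ were constant along some direction, so would be every $p(\theta,\cdot)$, and $D$ would contain a line. Thus $\varphi$ is injective. By Proposition 4.1, the convex set $\varphi^{-1}(\operatorname{KC}(P_0))$ meets $W$ exactly in $D$. As $D$ is nonempty and lies in the interior of $W$, this convex set equals $D$. This proves Claim 1.

The coordinate sum is constant on the rational affine space $\varphi(\mathbb R^h)$. Adding multiples of this equation to the other equations of the space, we can describe it by $g_1=\dots=g_l=0$, where the $g_j$ are integral affine functions with positive coefficients for all variables. Put $g_0=2g_1$, and let the positive integer $K$ bound every $|g_j|$ on the unit cube. The program $P$ arises from $P_0$ by adding a continuous variable $s\in[0,1]$ and the packing constraints

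$$g_j(x,y)+K(2s-1)\le0,\qquad j=0,\dots,l.$$

Their sum defines a face $F$ of $\operatorname{KC}(P)$, on which all of them are tight. Tightness for $j=0$ and $j=1$ forces $s=\frac12$, and then all $g_j$ vanish. The knapsack cuts for $P_0$ are knapsack cuts for $P$, so Claim 1 gives $F\subseteq\varphi(D)\times\{\frac12\}$.

Conversely, let $z\in\varphi(D)$. Consider multipliers $\lambda\ge0$ for the old constraints and $\nu\ge0$ for the new ones. Write $z$ as a convex combination of points $z^i\in X_\lambda$. Let $\bar g=\sum_j\nu_jg_j/\sum_j\nu_j$, or $\bar g=0$ if $\nu=0$, and put

$$s^i=\frac12-\frac{\bar g(z^i)}{2K}\in[0,1].$$

Each point $(z^i,s^i)$ satisfies the constraint obtained from $(\lambda,\nu)$. Since $\bar g(z)=0$, the same convex combination of these points is $(z,\frac12)$. Hence $(z,\frac12)\in\operatorname{KC}(P)$, and Claim 2 follows. □

Taking for $D$ a single algebraic number, we see that the coordinates of an extreme point of a knapsack closure can generate any prescribed real number field.

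Scheiderer [S18] proved that the cone of nonnegative ternary forms of degree six is not a linear image of the feasible set of a semidefinite program. Taking for $D$ a compact base of this cone, cut out by a rational hyperplane, we obtain a knapsack closure that has no semidefinite extended formulation of any size.

We turn to separation.

**Problem 4.1.** *Given a mixed 0/1 packing program and a rational point, decide whether the point violates a knapsack cut.*

Let $\exists\mathbb R$ be the class of problems that reduce in polynomial time to deciding existential first-order sentences over the reals. It contains $\mathcal{NP}$. By the theorem of Mnëv [M88], see also [Sh91], the following problem is $\exists\mathbb R$-complete: given a nonzero sign for every triple from a finite set, decide whether the set can be placed in the plane so that the orientation determinants of all triples have these signs.

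**Theorem 2.** *Problem 4.1 is $\exists\mathbb R$-hard. Moreover, for every $l\ge1$ there is an instance of encoding length polynomial in $l$ whose point lies outside $\operatorname{conv}(X_\lambda)$ for some $\lambda\in\mathbb N^m$, and every such $\lambda$ satisfies $\sum_i\lambda_i>2^{2^l}$.*

*Proof.* Given quadratic polynomials $f_j(\zeta)$ that are at most 1 on the unit cube, put

$$p(\zeta,\varepsilon,s)=\varepsilon^2-\sum_j\big(f_j(\zeta)-2\varepsilon-s_j\big)^2 .$$

If $p>0$ at a nonnegative argument, then $f_j(\zeta)>\varepsilon>0$ for all $j$. If all $f_j$ are positive at some point of the unit cube, then $p$ is positive at some point of the unit cube. We apply Proposition 4.1 to $p$ with $h=0$.

For the first assertion, let the $f_j$ be the orientation determinants, multiplied by the prescribed signs. Any placement can be scaled and translated into the unit square. So the point $\varphi$ violates a knapsack cut if and only if a placement exists.

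For the second assertion, let the $f_j$ be

$$\tfrac12-\zeta_0,\qquad\zeta_{i-1}^2-\zeta_i\quad(i=1,\dots,l),\qquad\zeta_l .$$

They are simultaneously positive somewhere in the unit cube, so some rational $\lambda$ cuts off $\varphi$. Now let $\lambda\in\Delta_m$ be any vector that does so, and let $j$ be the index of the parameter $\varepsilon$. Proposition 4.1(ii) yields nonnegative parameters with

$$0<\varepsilon<\zeta_l<2^{-2^l}\qquad\text{and}\qquad|\varepsilon-(m-1)\lambda_j|<\varepsilon^2<\varepsilon.$$

Since $m\ge3$, we get $0<\lambda_j<2^{-2^l}$. A positive multiple of $\lambda$ with integer entries therefore has coordinate sum greater than $2^{2^l}$. □

## 5 Proofs with Knapsack Cuts

Chvátal–Gomory cuts are knapsack cuts. Hence every valid inequality of a bounded pure integer program has a knapsack proof [S80]. This section treats the mixed case.

**Problem 5.1.** *Given a mixed 0/1 packing program and a rational inequality, decide whether the inequality has a knapsack proof.*

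Proposition 3.1 provides two operations on tables, namely adding them and rescaling their columns. We show that, for suitable programs, a knapsack proof can do nothing else of use.

**Definition 5.1.** *Let $V\subseteq\mathbb R^{n_1}\times\dots\times\mathbb R^{n_q}$ be a rational polyhedral cone. For $a=(a^1,\dots,a^q)$ let $d_k(a)$ be the first coordinate of $a^k$. Assume that $d_k(a)>0$ for all $k$ and all nonzero $a\in V$. A* rescaling *of $a$ is a vector*

$$c\circ a=(c_1a^1,\dots,c_qa^q)\qquad\text{with }c_1\ge\dots\ge c_q>0.$$

*For $G\subset V$, let $\langle G\rangle$ be the smallest subset of $V$ that contains $G\cup\{0\}$ and is closed under addition and under those rescalings whose result lies in $V$.*

In particular, $\langle G\rangle$ is a convex cone.

**Proposition 5.1.** *Let $q\ge2$ and let $V$ be as in Definition 5.1. Let $G\subset V\setminus\{0\}$ be finite, nonempty and rational, and let $a^*\in V\setminus\{0\}$ be rational. One can compute a mixed 0/1 packing program with $q$ continuous variables and a rational inequality that has a knapsack proof if and only if $a^*\in\langle G\rangle$.*

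*Proof.* Write

$$V=\Big\{a:\ \sum_kF_{tk}(a^k)\ge0,\ t=1,\dots,r\Big\}$$

with rational linear forms $F_{tk}$. Since $V$ is finitely generated, we may multiply all forms by a small positive rational number so that $|F_{tk}(a^k)|\le d_k(a)/8$ on $V$. The linear map

$$T(a)=\big(d_k(a),\,F_{tk}(a^k)\big)_{t,k}$$

sends the nonzero elements of $V$ to tables. It is injective, because $T(a)=0$ implies $a\in V$ and $d_1(a)=0$.

The constraints of our program realize the tables $T(a)$, $a\in G$, up to a common positive factor that clears denominators. The inequality to be proved is $\ell^*\ge0$, where $\ell^*$ realizes $T(a^*)$.

Suppose that $a^*\in\langle G\rangle$. Sums of valid inequalities are valid, and by Proposition 3.1(iii) a rescaling takes one knapsack cut. So some function realizing $T(a^*)$ is proved nonnegative after finitely many cuts. One more application of Proposition 3.1(iii), with $c=(1,\dots,1)$, gives $\ell^*\ge0$.

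For the converse, let $Q_0,\dots,Q_L$ be a knapsack proof of $\ell^*\ge0$. Call an affine function *valid* if it is nonnegative on some $Q_j$. The points

$$R_{tk}-\tfrac18e^k,\quad C_{tk}-\tfrac18e^k\quad(k\le q),\qquad R_{t,q+1},\quad C_{t,q+1}\tag{5.1}$$

are feasible, so every valid function is nonnegative on them.

For $k\le q$ put $O_{tk}=\frac12(R_{tk}+C_{tk})$. We call $\ell=g(x)-d^Ty$ *$k$-tight* if $\ell(O_{tk})=0$ for all $t$. We call it *tight* if it is $k$-tight for all $k$ and vanishes at all points $R_{t,q+1}$. The *$k$-th column* of $\ell$ is $(d_k,\ell(R_{1k}),\dots,\ell(R_{rk}))$. If $\ell$ is valid and $k$-tight, then (5.1) gives $|\ell(R_{tk})|\le d_k/8$. Its $k$-th column is therefore zero unless $d_k>0$.

We need four claims.

1. Every $Q_j$ contains all points $O_{tk}$. For each valid $\ell$ and all $t,k$ there is a $\delta\in[-\frac18,\frac18]$ such that $R_{tk}+\delta e^k$ and $C_{tk}-\delta e^k$ lie in $X(\ell)$.
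2. Let $\ell$ be valid. Let $\ell'=g'(x)-d'^Ty$ be nonnegative on $X(\ell)$ and $k$-tight, with $d'_k>0$. Then $\ell$ is $k$-tight, $d_k>0$, and the $k$-th column of $\ell'$ is $d'_k/d_k$ times that of $\ell$.
3. The $k$-th column of a valid $k$-tight function is the $k$-th column of $T(a)$ for some vector $a$.
4. The columns of a valid tight function form $T(a)$ for some $a\in\langle G\rangle$.

*Claim 1.* All constraints of the program are tight at $O_{tk}$, so $O_{tk}\in Q_0$. Suppose that $O_{tk}\in Q_j$ and that $\ell\ge0$ on $Q_j$. If $\ell$ is nonnegative at $R_{tk}$ and $C_{tk}$, take $\delta=0$. If $\ell(R_{tk})<0$, then by (5.1) some $\delta\in[-\frac18,0)$ satisfies $\ell(R_{tk}+\delta e^k)=0$. For this $\delta$,

$$\ell(C_{tk}-\delta e^k)=2\ell(O_{tk})\ge0.$$

The case $\ell(C_{tk})<0$ is symmetric. Hence $O_{tk}\in\operatorname{conv}(X(\ell))$, and it follows that $O_{tk}\in Q_{j+1}$.

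*Claim 2.* Consider a point $z\in X(\ell)$ with $y_k<1$ and $\ell'(z)=0$. Any small increase of $y_k$ makes $\ell'$ negative, so it must leave $X(\ell)$. This implies

$$\ell(z)=0\quad\text{and}\quad d_k>0.\tag{5.2}$$

The two points of Claim 1 have midpoint $O_{tk}$, so $\ell'$ vanishes at both. By (5.2), so does $\ell$. Therefore $\ell(O_{tk})=0$, $\ell(R_{tk})=\delta d_k$ and $\ell'(R_{tk})=\delta d'_k$.

*Claim 3.* We use induction on $j$ for the functions that are nonnegative on $Q_j$. By Farkas' lemma, such a function is a nonnegative combination of the constraints, the bounds, the first $j$ cuts and the constant 1. If it is $k$-tight, Claim 1 shows that every term with a positive multiplier is $k$-tight. As $T$ is linear, it suffices to treat these terms.

The assertion holds for the constraints. The constant 1 is not $k$-tight. A $k$-tight bound does not involve $y_k$, so its column is zero. For a cut, either the column is zero, or Claim 2 and the induction hypothesis apply.

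*Claim 4.* The $k$-th column of $T(a)$ depends only on $a^k$. So by Claim 3 the columns of a valid tight function $\ell$ form $T(a)$ for some $a$. From (3.1) and (5.1) we obtain

$$2\sum_kF_{tk}(a^k)=\ell(C_{t,q+1})\ge0,$$

and hence $a\in V$.

To show that $a\in\langle G\rangle$, we repeat the induction of Claim 3. Every term with a positive multiplier is now tight, and the only case that needs an argument is a tight cut $\ell'$ whose vector $a'\in V$ is nonzero. Let the cut come from the valid function $\ell$. All $d'_k$ are positive, so $\ell$ is $k$-tight for all $k$ by Claim 2. Applying (5.2) with $k=q$ to the feasible points $R_{t,q+1}$ shows that $\ell$ is tight. By induction its vector $a$ lies in $\langle G\rangle$. Claim 2 and the injectivity of $T$ give $a'=c\circ a$ with $c_k=d'_k/d_k>0$.

It remains to show that $c_k\ge c_{k+1}$ for $k<q$. Both $\ell$ and $\ell'$ vanish at the point $R_{1,k+1}+\delta e^{k+1}$ of Claim 1, where $y_k=1$ and $y_{k+1}<1$. For small $\varepsilon>0$, decrease $y_k$ by $\varepsilon/d_k$ and increase $y_{k+1}$ by $\varepsilon/d_{k+1}$. The new point lies in $X(\ell)$, and $\ell'$ takes the value $\varepsilon(c_k-c_{k+1})$ there. This value must be nonnegative, which proves Claim 4.

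Since $\ell^*$ is valid and tight, Claim 4 and the injectivity of $T$ give $a^*\in\langle G\rangle$. □

We now use Matiyasevich's theorem [Ma70]: no algorithm decides whether an integer polynomial has a zero in nonnegative integers. The encoding of polynomial values by matrix products is standard in the theory of weighted automata [SS78]. The remaining task is to apply one chosen matrix by a rescaling. The choice will be made by the cross-ratio of the four numbers $c_k$.

**Theorem 3.** *Problem 5.1 is undecidable, even for programs with four continuous variables and inequalities that are valid for all feasible points. For these programs, no computable function of the input bounds the length of a shortest knapsack proof whenever one exists.*

*Proof.* Let $p$ be an integer polynomial in $\nu=(\nu_1,\dots,\nu_l)$. Let $v(\nu)$ be the vector whose first entry is 0 and whose other entries are all monomials in $\nu$ of degree at most $2\deg p$. There are integer matrices $S_1,\dots,S_l$ such that $S_iv(\nu)$ is the value of $v$ after $\nu_i$ is increased by one. There is also an integer vector $h$ with $h_1=1$ and

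$$h^Tv(\nu)=1-p(\nu)^2.$$

A *state* is a vector $z=(z',z'',z_*)$, where $z'$ and $z''$ have the dimension of $v$ and $z_*\in\mathbb R$. Let $M_1,\dots,M_J$ be the following linear maps on states:

- (a) $z\mapsto(0,S_iz',0)$ for $i=1,\dots,l$;
- (b) $z\mapsto(z'',0,0)$;
- (c) $z\mapsto(0,0,h^Tz')$;
- (d) $z\mapsto\pm50z_*e$ for every unit vector $e$ other than the last one.

All of them satisfy $M_j^2=0$. Put $z^0=(v(0),0,0)$, and let $z^1$ be the sum of the first and the last unit vector.

*The cone.* Put $\theta_j=j/(J+1)$ and $\chi_j=2(1-\theta_j)/(2-\theta_j)$. The numbers $\chi_j$ are distinct. Consider vectors $a$ with the four parts

$$a^1=(d_1,\xi_1,\dots,\xi_J),\quad a^2=(d_2,\gamma_0,\dots,\gamma_J),\quad a^3=(d_3,\beta_1,\dots,\beta_J),\quad a^4=(d_4,\tau_0,\dots,\tau_J),$$

where each $\xi_j,\gamma_j,\beta_j,\tau_j$ has the dimension of a state. We impose the equations

$$\xi_j=\gamma_j+\tau_j,\quad\chi_j\xi_j=\gamma_j+\beta_j\quad(j=1,\dots,J),\qquad\sum_j(\xi_j+M_j\xi_j)=\gamma_0+\tau_0.\tag{5.3}$$

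The *state of $a$* is

$$z=\gamma_0-\sum_j\xi_j=\sum_jM_j\xi_j-\tau_0 .$$

The solutions of (5.3) are parametrized linearly and bijectively by $d$, by $w=(\xi_1,\dots,\xi_J,\gamma_1,\dots,\gamma_J)$ and by $z$. We write $a=[d,w,z]$.

Let $\Lambda$ be the largest operator norm of the $M_j$ with respect to $\|\cdot\|_\infty$, and put $K=30(1+2\Lambda)$. The cone $V$ consists of all $[d,w,z]$ with

$$0\le d_k\le3d_{k'}\ \text{ for all }k,k',\qquad\|(w,z)\|_\infty\le Kd_1,\qquad z_*\ge0.$$

It satisfies the assumption of Definition 5.1. With $\mathbf 1=(1,1,1,1)$, let $G$ consist of $[\mathbf 1,0,z^0]$ and the vertices of the box

$$\mathcal B=\{[d,w,0]:\ d\in[1,3]^4,\ \|w\|_\infty\le K\}.$$

Then $\mathcal B\subset\langle G\rangle$. Put $a^*=[\mathbf 1,0,z^1]$.

Let $a$ satisfy (5.3) and have state $z$. Subtracting multiples of (5.3), we find that $c\circ a$ satisfies (5.3) if and only if, for all $j\ge1$,

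$$\begin{aligned}(c_1-c_4)\,\xi_j&=(c_2-c_4)\,\gamma_j,\\(c_1-c_3)\,\chi_j\xi_j&=(c_2-c_3)\,\gamma_j,\\(c_2-c_4)\,z&=(c_1-c_2)\sum_i\xi_i+(c_1-c_4)\sum_iM_i\xi_i.\end{aligned}\tag{5.4}$$

In that case the state of $c\circ a$ is

$$\tilde z=c_2z-(c_1-c_2)\sum_i\xi_i=c_4z+(c_1-c_4)\sum_iM_i\xi_i.\tag{5.5}$$

The set $Y=\{z:[\mathbf 1,0,z]\in\langle G\rangle\}$ is convex and contains $0$ and $z^0$. We show two claims.

1. If $a$ and its rescaling $c\circ a$ lie in $V$, their states satisfy $\tilde z=\kappa z+tM_jz$ for some $\kappa>0$, $t\ge0$ and $j$.
2. If $z\in Y$, $\|z\|_\infty\le10$, $(M_jz)_*\ge0$ and $0<t\le1$, then $\frac15(z+tM_jz)\in Y$.

*Claim 1.* If $c_1=c_2$, or if all $\xi_j$ vanish, then $\tilde z=c_2z$ by (5.5). Otherwise $c_1>c_2$ and $\xi_j\ne0$ for some $j$. The first equation of (5.4) gives $c_2>c_4$, and the second one then gives

$$\chi_j=\frac{(c_2-c_3)(c_1-c_4)}{(c_1-c_3)(c_2-c_4)}.$$

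So $j$ is the only index with $\xi_j\ne0$. Applying $M_j$ to the third equation yields $(c_2-c_4)M_jz=(c_1-c_2)M_j\xi_j$. The claim now follows from (5.5).

*Claim 2.* Put $\xi_j=z-2M_jz$ and $\gamma_j=2\xi_j$, and let the other parts of $w$ be zero. Adding $[\mathbf 1,w,0]\in\mathcal B$ to $[\mathbf 1,0,z]$ gives $[2\cdot\mathbf 1,w,z]\in\langle G\rangle$. The vector

$$c=\big(1+t,\ 1+t/2,\ 1+t\theta_j/2,\ 1\big)$$

satisfies (5.4). By (5.5), the rescaling is $[2c,\tilde w,z+tM_jz]$, where $\|\tilde w\|_\infty\le3\|\xi_j\|_\infty\le K$. It lies in $V$ and hence in $\langle G\rangle$. Now add $[5\cdot\mathbf 1-2c,-\tilde w,0]\in\mathcal B$ and divide by 5.

*Suppose that $p$ has no zero in $\mathbb N^l$.* Then $h^Tv(\nu)\le0$ for all $\nu\in\mathbb N^l$. Let $\mathcal C$ be the convex cone of all states with $z_*=0$ for which $z'$ and $z''$ are nonnegative combinations of vectors $v(\nu)$, $\nu\in\mathbb N^l$. It contains the states of all elements of $G$.

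We check that the step in Claim 1 does not leave $\mathcal C$. The maps (a) and (b) send $\mathcal C$ into itself, and the maps (d) vanish on $\mathcal C$. For (c) we have $\tilde z_*=t\,h^Tz'\le0$, and membership in $V$ forces $\tilde z_*=0$. Thus all elements of $\langle G\rangle$ have their states in $\mathcal C$. As $z^1\notin\mathcal C$, we get $a^*\notin\langle G\rangle$.

*Suppose that $p(\nu)=0$ for some $\nu\in\mathbb N^l$.* Let $\hat Y$ be the cone of nonnegative multiples of elements of $Y$. If $z\in\hat Y$ and $(M_jz)_*\ge0$, then $z+tM_jz\in\hat Y$ for every $t\ge0$. This follows from Claim 2, applied repeatedly to small multiples, and from $M_j^2=0$.

Letting $t\to\infty$, we see that the topological closure of $\hat Y\cap\{z_*=0\}$ is invariant under the maps (a) and (b). It therefore contains $(v(\nu),0,0)$. Since $h^Tv(\nu)=1$, some $z\in\hat Y$ has $z_*=0$ and $h^Tz'>0$. A step with (c) makes $z_*$ positive. Steps with the maps (d) can then give all other coordinates arbitrary values. Hence $\varepsilon z^1\in Y$ for some $0<\varepsilon\le1$.

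For any such $\varepsilon$, apply Claim 2 twice with $t=49/50$. Use first the map (d) that increases the first coordinate, and then the map (c). The first and the last coordinate change as

$$(\varepsilon,\varepsilon)\ \longmapsto\ (10\varepsilon,\varepsilon/5)\ \longmapsto\ (2\varepsilon,2\varepsilon),$$

and all others remain zero. After finitely many doublings the factor is at least 1. Convexity gives $z^1\in Y$, that is, $a^*\in\langle G\rangle$.

We have shown that $a^*\in\langle G\rangle$ if and only if $p$ has a zero in $\mathbb N^l$. By Proposition 5.1 and Matiyasevich's theorem, Problem 5.1 is undecidable for $q=4$.

Validity of an inequality can be decided by finitely many linear programs, and an invalid inequality has no proof. So the problem remains undecidable for valid inequalities. Finally, the existence of a knapsack proof with a given number of cuts is a first-order sentence over the reals, and thus decidable. A computable bound on the length of shortest proofs would therefore decide Problem 5.1. □

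The programs constructed here have large coefficients, and the results concern exact statements in the worst case. They do not limit what knapsack cuts achieve on practical instances. Whether Problem 5.1 is decidable for two or three continuous variables remains open.
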